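\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cB}{\overline{\mathbb B}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gph}{graph}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}

\title[The variation criterion for directional openness]{The range of validity of the variation criterion for directional openness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dinh and Pham stated a characterization, by directional variations, of directional openness at rate $r\geqslant 1$ for closed set-valued mappings in finite dimensions. We show that it fails for a quadratic mapping and a Lorentz cone. For closed sets of directions, it is valid for all closed mappings if and only if the cone of input directions is convex and the convex cone generated by the output directions is polyhedral. When both cones of directions are convex, we determine exactly the sets of output directions near which openness can fail under the variation condition. These sets are nowhere dense in the relative boundary of the output cone if that cone is semialgebraic, strictly convex or of dimension at most three. For a suitable cone in $\R^4$ they can contain an open piece of the boundary.
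\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the passage from {\em approximate} to {\em exact} solvability of an inclusion $y\in F(x)$ when $x$ and $y$ may move only in prescribed directions.

Let $F\colon\R^n\rightrightarrows\R^m$ be a closed set-valued mapping, $\bar y\in F(\bar x)$ and $r\geqslant1$. By the work of Frankowska \cite{F87} and of Borwein and Zhuang \cite[Theorem~4.4]{BZ}, the following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $F$ is open at rate $r$ around $(\bar x,\bar y)$;
\item the $r$-th variation of $F$ at $(\bar x,\bar y)$ contains a ball about the origin.
\end{enumerate}
The advantage of (ii) is that it asks only for approximate solutions, and that it is tested one vector at a time.

For a convex cone of output directions, Frankowska and Quincampoix \cite[Theorem~5.2]{FQ} gave one necessary and one sufficient condition by variations. Durea, Pan\c{t}iruc and Strugariu \cite{DPS} introduced openness with respect to a set $L$ of input directions and a set $M$ of output directions; see \cite{DTT} for recent nonlocal and orbital versions. In this framework Dinh and Pham \cite{DP} defined a directional variation $F^{(r)}_{L,M}(\bar x,\bar y)$. Their Theorem~3.5 asserts that, if $\cone L$ and $\cone M$ are closed and convex, then directional openness at rate $r$ is equivalent to the condition
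\begin{equation}\tag{$V_r$}
c\,\B\cap\cone M\subset F^{(r)}_{L,M}(\bar x,\bar y)\quad\text{for some } c>0 .
\end{equation}
The necessity of $(V_r)$ is clear. Its sufficiency is false in this generality: $(x_1,x_2,x_3)\mapsto(x_1,x_2,x_2^2+x_3^2)$ is a counterexample (Example~\ref{Ex1}). Our aim is to find out how much of it is true. For closed $F$, $L$ and $M$, we obtain the following.
\begin{enumerate}[{\rm (i)}]
\item Condition $(V_r)$ is sufficient for all $F$ if and only if $\cone L$ is convex and $M$ generates a polyhedral convex cone (Theorem~\ref{Thm1}). Convexity of $\cone M$ itself is not needed.
\item If both cones are convex, the nonempty sets of directions near which openness can fail under $(V_r)$ are exactly the upper limits of certain sequences of caps of $M$ (Theorem~\ref{Thm2}). The class of these sets does not depend on $n$, $L$ or $r$.
\item In the same setting, these sets are nowhere dense in the relative boundary of $\cone M$ if this cone is semialgebraic, strictly convex or of dimension at most three. For a strictly convex cone, every closed nowhere dense set of boundary directions occurs (Theorem~\ref{Thm3}).
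\item For a suitable convex cone in $\R^4$, such a set contains an open piece of the boundary (Theorem~\ref{Thm4}). For the cone of positive semidefinite $d\times d$ matrices, it can contain all directions of rank at most $d/2-1$ (Example~\ref{Ex2}).
\end{enumerate}

The iteration we use is due to Frankowska \cite{F92}, and the positive half of Theorem~\ref{Thm1} is a repair and extension of the argument in \cite{DP}. The role of polyhedrality is similar to its role in the theorem of Gale, Klee and Rockafellar \cite{GKR} on upper semicontinuity of convex functions. We do not know whether there is a nonpolyhedral convex cone for which openness can fail under $(V_r)$ near {\em every} boundary direction.

Section~\ref{Prelim} collects the definitions and an iteration lemma. The results are stated and proved in Section~\ref{Main}.

\section{Preliminaries}\label{Prelim}

We write $\B(x,t)$ and $\cB(x,t)$ for the open and closed Euclidean balls, and $\B$, $\cB$ for the unit balls. For a set $A$, put $\cone A:=\{ta : t\geqslant0,\ a\in A\}$. Let $\pos A$ be the smallest convex cone containing $A\cup\{0\}$; no closure is taken. If $A$ is compact and $0\notin\conv A$, then $\pos A$ is closed. For a closed convex cone $K$, we denote by $\ri K$ and $\partial K$ its {\em relative} interior and boundary, and we set $B_K:=K\cap\cB$. We call $K$ {\em strictly convex} if it is pointed and every nonzero point of $\partial K$ spans an extreme ray. Standard facts on convex sets are taken from \cite{R}.

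Throughout, $L\subset\mathbb S^{n-1}$ and $M\subset\mathbb S^{m-1}$ are nonempty closed sets and $r\geqslant1$. The mapping $F\colon\R^n\rightrightarrows\R^m$ is {\em closed}, that is, it has a closed graph, and $(\bar x,\bar y)\in\gph F$. We abbreviate
$$F[x,t]:=F\big(\cB(x,t)\cap[x+\cone L]\big).$$
A relation involving $s$ and $(x,y)$ holds {\em locally} if there is $\delta>0$ such that it holds for all $s\in(0,\delta)$ and all $(x,y)\in\gph F$ with $\|(x,y)-(\bar x,\bar y)\|<\delta$.

\subsection{Directional openness and variations}

Let $\Phi$ be the set of continuous strictly increasing functions $\phi\colon[0,+\infty)\to[0,+\infty)$ with $\phi(0)=0$.

\begin{definition}[\cite{DP, DPS}]
Let $N\subset\mathbb S^{m-1}$ and $\phi\in\Phi$. The mapping $F$ is {\em $\phi$-open with respect to $L$ and $N$} (around $(\bar x,\bar y)$) if, locally,
$$\B(y,\phi(s))\cap[y+\cone N]\subset F\big(\B(x,s)\cap[x+\cone L]\big).$$
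If $\phi(s)=cs^r$ with $c>0$, it is {\em open at rate $r$ with modulus $c$}.
\end{definition}

Thus $F$ is open at rate $r$ with respect to $L$ and $N$ if and only if, for some $\kappa>0$, we have $y+sN\subset F[x,\kappa s^{1/r}]$ locally. This inclusion gives the modulus $\kappa^{-r}$.

\begin{definition}[{\cite[Definition~2.11]{DP}}]
The {\em directional variation} $F^{(r)}_{L,M}(\bar x,\bar y)$ consists of the vectors $v\in\cone M$ such that, for each $\epsilon>0$, locally
$$y+sv\in F\big(\B(x,s^{1/r})\cap[x+\cone L]\big)+s\,(\epsilon\cB\cap\cone M).$$
\end{definition}

This is the sequential definition of \cite{DP} in $\epsilon$--$\delta$ form, with $s=t^r$. Note that $\delta$ may depend on $v$. Openness at rate $r$ with modulus $c$ with respect to $L$ and $M$ obviously implies $(V_r)$ with the same $c$.

\subsection{Exceptional directions and caps}

\begin{definition}
A direction $v\in M$ is {\em exceptional} if there is no neighborhood $N$ of $v$ in $M$ such that $F$ is open at rate $r$ with respect to $L$ and $N$. The set of exceptional directions is denoted by $E_r(F)$.
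\end{definition}

The set $E_r(F)$ is closed. Since $M$ is compact, it is empty if and only if $F$ is open at rate $r$ with respect to $L$ and $M$.

\begin{definition}
A sequence $\lambda=(\lambda_k)$ of linear functionals on $\R^m$ is {\em admissible} if
$$\min_{M}\lambda_k=-1\ \text{ for all } k,\qquad \liminf_{k\to\infty}\lambda_k(v)\geqslant0\ \text{ for all } v\in M.$$
Its {\em caps} are the sets $T_k:=\{v\in M : \lambda_k(v)<0\}$. We write $E(\lambda)$ for the Painlev\'e--Kuratowski upper limit of the caps: $v\in E(\lambda)$ if every neighborhood of $v$ meets $T_k$ for infinitely many $k$.
\end{definition}

The set $E(\lambda)$ is nonempty and closed. We always denote by $w_k$ a point of $M$ with $\lambda_k(w_k)=-1$. Rescaling $\lambda_k$ by a positive number does not change $T_k$. Hence a sequence becomes admissible after normalization in each of two cases:
\begin{itemize}
\item the $\liminf$ condition holds and $\sup_k\min_M\lambda_k<0$;
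\item all caps are nonempty and each point lies in only finitely many of them.
\end{itemize}

\subsection{An iteration lemma}

The next lemma is \cite[Lemma~3.6]{DP}, which follows \cite[Theorem~1.1]{F92}.

\begin{lemma}\label{Iter}
Let $\cone L$ be convex, $\Omega\subset\R^m$ bounded, $\alpha\in(0,1)$ and $\kappa>0$. If $y+s\Omega\subset F[x,\kappa s^{1/r}]+\alpha s\Omega$ locally, then $y+s\Omega\subset F[x,\kappa's^{1/r}]$ locally, where $\kappa':=\kappa/(1-\alpha^{1/r})$.
\end{lemma}

\begin{proof}
Let $y'\in y+s\Omega$ and $(x_0,y_0):=(x,y)$. Applying the hypothesis at $(x_i,y_i)$ with $\alpha^is$ in place of $s$, we find $(x_{i+1},y_{i+1})\in\gph F$ with
$$x_{i+1}-x_i\in\cone L,\quad \|x_{i+1}-x_i\|\leqslant\kappa(\alpha^is)^{1/r},\quad y'-y_{i+1}\in\alpha^{i+1}s\Omega.$$
These points stay within $O(s^{1/r})$ of $(x,y)$, so the hypothesis remains applicable. They converge to a point $(x',y')\in\gph F$ with $x'-x\in\cone L$ and $\|x'-x\|\leqslant\kappa's^{1/r}$.
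\end{proof}

\section{Main results}\label{Main}

\subsection{A quadratic counterexample}

\begin{example}\label{Ex1}
Let $K:=\{v\in\R^3 : v_1\geqslant0,\ v_3\geqslant0,\ v_1v_3\geqslant v_2^2\}$, a linear image of the Lorentz cone. Put $M:=K\cap\mathbb S^2$, $L:=\mathbb S^2$, $\bar x=\bar y=0$ and
$$f(x):=(x_1,\ x_2,\ x_2^2+x_3^2).$$
Fix $v\in K$ with $\|v\|<1/3$. The equation $f(x')=f(x)+sv$ reads
$$x_1'=x_1+sv_1,\qquad x_2'=x_2+sv_2,\qquad (x_3')^2=x_3^2+sb,$$
where $b:=v_3-2x_2v_2-sv_2^2$. If $v_2=0$ then $b=v_3$, and if $v_2\neq0$ then $v_3>0$. In both cases $0\leqslant b\leqslant2v_3$ locally. So there is a solution with $\|x'-x\|^2\leqslant s^2/9+2s/3<s$, and $(V_2)$ holds.

Now take $x=(0,\theta,0)$ and $v=(1,\theta,\theta^2)\in K$ with $\theta\neq0$ small. For every $s>0$ the point
$$f(x)+sv=\big(s,\ \theta(1+s),\ \theta^2(1+s)\big)$$
lies outside $f(\R^3)=\{y : y_3\geqslant y_2^2\}$. Hence $f$ is not $\phi$-open with respect to $L$ and $M$ for any $\phi\in\Phi$.

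The same computation gives a counterexample with $r=1$, namely the polynomial automorphism $x\mapsto(x_1,x_2,x_2^2+x_3)$ with $L=\{u\in\mathbb S^2 : u_3\geqslant0\}$.
\end{example}

\begin{remark}
The proof of \cite[Theorem~3.5]{DP} covers $c\cB\cap\cone M$ by finitely many sets $\cB(v,\epsilon)\cap[v+\cone M]$ with $v\in\cone M$. These sets need not be relatively open. Such a set contains a point of an extreme ray only if $v$ lies on that ray, so for small $\epsilon$ the cone above has no finite cover of this kind.
\end{remark}

\subsection{The range of validity of the criterion}

\begin{theorem}\label{Thm1}
Let $L\subset\mathbb S^{n-1}$ and $M\subset\mathbb S^{m-1}$ be nonempty closed sets and let $r\geqslant1$. The following statements are equivalent:
\begin{enumerate}[{\rm (i)}]
\item Every closed mapping which satisfies $(V_r)$ at a point of its graph is open at rate $r$ around this point with respect to $L$ and $M$.
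\item The cone $\cone L$ is convex and the cone $\pos M$ is polyhedral.
\end{enumerate}
If {\rm (ii)} holds, then $(V_r)$ with constant $c$ yields every modulus $a\in(0,c)$. If {\rm (ii)} fails, there is a closed mapping which satisfies $(V_r)$ for all $r\geqslant1$ and is not $\phi$-open with respect to $L$ and $M$ for any $\phi\in\Phi$.
\end{theorem}

The proof rests on three lemmas, which will also be used later. Let $K$ be a closed convex cone containing $M$. Condition $(V_r)$ with constant $c$ implies that, for each $v\in\cB\cap\cone M$, $c'\in(0,c)$ and $\tau>0$, locally
\begin{equation}\label{approx}
y+sv\in F\big[x,(s/c')^{1/r}\big]+s\tau B_K .
\end{equation}
For an integer $j\geqslant1$, let $\Delta_j$ be the set of pairs $(u,\tau)\in B_K\times[0,1]$ such that
$$y+su\in F[x,js^{1/r}]+s\tau B_K$$
for all $s\in(0,1/j)$ and all $(x,y)\in\gph F$ with $\|(x,y)-(\bar x,\bar y)\|<1/j$. Since the sets $F[x,t]$ are closed, $\Delta_j$ is compact. The sets $\Delta_j$ increase with $j$ and contain $\{0\}\times[0,1]$. Under $(V_r)$, each point of $M\times(0,1]$ lies in some $\Delta_j$, by \eqref{approx}.

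\begin{lemma}\label{Conv}
If $\cone L$ is convex, then for each $j$ there is $j'$ with $\conv\Delta_j\subset\Delta_{j'}$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, a point of $\conv\Delta_j$ is a convex combination $(u,\tau)=\sum a_i(u_i,\tau_i)$ of at most $m+2$ points of $\Delta_j$, with $a_i>0$. Starting from $(x,y)$, apply the definition of $\Delta_j$ successively to the pairs $(u_i,\tau_i)$, with $a_is$ in place of $s$. Each step moves $x$ in $\cone L$ by at most $js^{1/r}$, and moves $y$ by at most $2s$. So all steps are allowed if $j'\geqslant(m+2)j$ is large enough, independently of $(u,\tau)$. The total error lies in $\sum a_is\tau_iB_K=s\tau B_K$.
\end{proof}

\begin{lemma}\label{Half}
Let $\lambda$ be an admissible sequence. There is a closed mapping $F$, with $(\bar x,\bar y)=(0,0)$, such that for all $r\geqslant1$,
$$F^{(r)}_{L,M}(0,0)=\cone M\quad\text{and}\quad E_r(F)=E(\lambda).$$
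If $N$ is a neighborhood in $M$ of a point of $E(\lambda)$, then $F$ is not $\phi$-open with respect to $L$ and $N$ for any $\phi\in\Phi$.
\end{lemma}

\begin{proof}
Fix a unit vector $e\in\R^n$. The balls $U_k:=\B(2^{-k}e,2^{-k-2})$ are pairwise disjoint. Define
$$F(x):=\{y : \lambda_k(y)\geqslant0\}\ \text{ if } x\in U_k,\qquad F(x):=\R^m\ \text{ if } x\notin\textstyle\bigcup_kU_k .$$
The complement of $\gph F$ is open.

Let $v\in\cone M$ and $\epsilon>0$. For large $k$ we have $\lambda_k(v-\epsilon w_k)\geqslant0$, and so $F(x)+s(v-\epsilon w_k)\subset F(x)$ for $x\in U_k$ and $s>0$. Hence $v\in F^{(r)}_{L,M}(0,0)$.

If $v\in M\setminus E(\lambda)$, then some neighborhood $N$ of $v$ in $M$ meets only finitely many caps. Thus $F(x)+\cone N\subset F(x)$ for $x$ near $0$, and $v\notin E_r(F)$. If $v\in E(\lambda)$, then any neighborhood $N$ contains a point $v_k\in T_k$ for infinitely many $k$. We have $(2^{-k}e,0)\in\gph F$, while $sv_k\notin F(U_k)$ for all $s>0$. This excludes $\phi$-openness with respect to $L$ and $N$.
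\end{proof}

\begin{lemma}\label{Caps}
\begin{enumerate}[{\rm (i)}]
\item Let $P$ be a pointed closed convex cone. Let $v_1,v_2,\ldots$ be distinct unit vectors spanning extreme rays of $P$, none of which is an accumulation point of the others. There are linear functionals $\lambda_k$ such that the sets $\{v\in P : \|v\|=1,\ \lambda_k(v)<0\}$ contain $v_k$, are pairwise disjoint, and have diameters tending to zero.
\item Let $A\subset\R^m$ be compact with $\pos A$ not polyhedral. There are linear functionals $\lambda_k$, each negative somewhere on $A$, such that every $v\in A$ satisfies $\lambda_k(v)\geqslant0$ for all large $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose pairwise disjoint balls $\B(v_k,\rho_k)$ with $\rho_k\to0$. Let $A_k$ be the compact set of unit vectors of $P$ outside the $k$-th ball. The cone $\pos A_k$ is closed because $P$ is pointed, and it does not contain $v_k$ by extremality. Separate $v_k$ from it.

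(ii) Put $Q:=\pos A$ and $\Lambda:=Q\cap(-Q)$, and let $\pi$ be the orthogonal projection onto $\Lambda^\perp$. Then $Q=\Lambda+P$, where $P:=\pi(Q)$ is pointed and not polyhedral. The cones
$$P_k:=\pos\{\pi(v) : v\in A,\ \|\pi(v)\|\geqslant1/k\}$$
are closed, they increase with $k$, and their union is $P$.

If $P_k\neq P$ for all $k$, take a functional $\mu_k$ which is nonnegative on $P_k$ but not on $P$. Otherwise $P$ is closed, and so it has infinitely many extreme rays. In this case choose a convergent sequence of distinct unit vectors spanning such rays, all different from the limit, and let $\mu_k$ be given by (i). In both cases $\lambda_k:=\mu_k\circ\pi$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm1}]
(ii) $\Rightarrow$ (i). Let $F$ satisfy $(V_r)$ with constant $c$, and take $K:=\pos M$. This cone is generated by finitely many vectors $g_1,\ldots,g_p\in M$. Each of its elements is a nonnegative combination of linearly independent $g_i$, so there is $\beta\in(0,1]$ with
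$$\beta B_K\subset\conv\{0,g_1,\ldots,g_p\}.$$
The pairs $(0,\beta/2)$ and $(g_i,\beta/2)$ lie in one set $\Delta_j$. By Lemma~\ref{Conv}, $\beta B_K\times\{\beta/2\}\subset\Delta_{j'}$ for some $j'$. Lemma~\ref{Iter}, with $\Omega=\beta B_K$ and $\alpha=1/2$, gives $\kappa>0$ such that locally
\begin{equation}\label{exact}
y+sB_K\subset F[x,\kappa s^{1/r}].
\end{equation}
This proves (i).

For the modulus, let $0<a<c'<c$ and choose $\eta\in(0,1)$ with
$$(c')^{-1/r}+\kappa(3\eta)^{1/r}\leqslant a^{-1/r}.$$
Fix $v_0\in M$. As $K$ is defined by finitely many linear inequalities, the set
$$N:=\{v\in M : \|v-v_0\|<\eta,\ v-(1-\eta)v_0\in K\}$$
is a neighborhood of $v_0$ in $M$. Applying \eqref{approx} to $(1-\eta)v_0$ with $\tau=\eta$, we get, locally,
$$y+sN\subset F\big[x,(s/c')^{1/r}\big]+3\eta sB_K .$$
Removing the error by \eqref{exact}, we obtain $y+sN\subset F[x,(s/a)^{1/r}]$ locally. Finitely many sets $N$ cover $M$, so $F$ is open with modulus $a$.

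\medskip
(i) $\Rightarrow$ (ii). We assume that (ii) fails and construct the mapping described in the last assertion. If $\pos M$ is not polyhedral, apply Lemma~\ref{Caps}(ii) to $A=M$ and then use Lemma~\ref{Half}.

Suppose that $\cone L$ is not convex. Some segment with endpoints in this closed cone has its interior outside the cone. Hence there are linearly independent $u_1,u_2\in L$ such that $au_1+bu_2\notin\cone L$ whenever $a,b>0$. Fix $v_0\in M$, and put $y_k:=4^{-k}v_0$ and $\rho_k:=4^{-k-1}$ for $k\geqslant1$. The balls $\B(y_k,\rho_k)$ are pairwise disjoint and do not contain $0$. For $a,b\geqslant0$ set
\begin{align*}
h_k(a,b)&:=\max\big\{\rho_k-a-b,\ \rho_k^2-\min\{a,b\}\big\}\leqslant\rho_k,\\
F(au_1+bu_2)&:=\{y : \|y-y_k\|\geqslant h_k(a,b)\text{ for all } k\},
\end{align*}
and let $F$ be empty elsewhere. Then $F$ is closed and $0\in F(0)$. If $au_1+bu_2\in\cone L$, then $\min\{a,b\}=0$ and $h_k(a,b)>0$. Thus $y_k\notin F(\cone L)$ for all $k$, and $F$ is not $\phi$-open around $(0,0)$ for any $\phi$.

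It remains to check $(V_r)$. Let $x=au_1+bu_2$ and $y\in F(x)$; by symmetry we may assume $a\leqslant b$. Let $w\in\cone M$ with $\sigma:=\|w\|>0$, and put $x':=x+\sigma u_1$. We claim that $y+w'\in F(x')$ for some $w'\in[0,w]$ with $\|w-w'\|\leqslant8\sigma^2$. Observe that
$$h_k(a+\sigma,b)=\max\{h_k(a,b)-\sigma,\ \rho_k^2-b\},$$
and that $\|y+w'-y_k\|\geqslant h_k(a,b)-\sigma$ for every $w'\in[0,w]$. So $w'=w$ works unless $\|y+w-y_k\|<\rho_k^2-b$ for some $k$. In that case $a\leqslant b<\rho_k^2$, whence $\|y-y_k\|\geqslant\rho_k-2\rho_k^2$ and
$$\sigma>\rho_k-3\rho_k^2>\rho_k/2 .$$
Take $w':=(1-2\rho_k^2/\sigma)w$. Then $\rho_k^2<\|y+w'-y_k\|<3\rho_k^2<\rho_k$. The first inequality gives the $k$-th constraint of $F(x')$, and the disjointness of the balls gives the others. Since $\|w-w'\|=2\rho_k^2\leqslant8\sigma^2$, the claim follows.

Apply the claim to $w=sv$, where $0\neq v\in\B\cap\cone M$ and $0<s\leqslant1$. We get $\|x'-x\|<s^{1/r}$ and an error in $8s^2\cB\cap\cone M$. Hence $(V_r)$ holds with $c=1$ for all $r\geqslant1$.
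\end{proof}

\subsection{Exceptional directions and admissible sequences}

We now ask how much openness survives for a nonpolyhedral convex cone. The next result shows that the mappings of Lemma~\ref{Half} already exhibit every possible failure, at every rate.

\begin{theorem}\label{Thm2}
Let $L$ and $M$ be nonempty closed sets such that $\cone L$ and $K:=\cone M$ are convex, and let $r\geqslant1$. For a nonempty set $E\subset M$, the following statements are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $E=E_r(F)$ for some closed mapping $F$ satisfying $(V_r)$.
\item $E=E(\lambda)$ for some admissible sequence $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
(ii) $\Rightarrow$ (i). This is Lemma~\ref{Half}.

(i) $\Rightarrow$ (ii). We first show that for every $v\in E$ and $j\geqslant2$ there is a linear functional $\mu$ which is negative at some point of $M\cap\B(v,3/j)$ and satisfies
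\begin{equation}\label{sep}
\min_M\mu=-1,\qquad \mu(u)\geqslant-2\tau-2/j\ \text{ for all } (u,\tau)\in\Delta_j .
\end{equation}
Put $N:=M\cap\B(v,1/j)$. For $w\in B_K$, consider the compact convex set
$$S_w:=\{u-2\tau w : (u,\tau)\in\conv\Delta_j\},$$
which contains $0$.

Suppose that $p:=(v'+w/j)/j\notin S_w$ for some $v'\in N$ and $w\in B_K$. Take $\mu$ with $\mu(p)<\min_{S_w}\mu\leqslant0$. Since $p\in K$, we may normalize $\mu$ so that $\min_M\mu=-1$. For $(u,\tau)\in\Delta_j$ we then have
$$\mu(u)>\mu(p)+2\tau\mu(w)\geqslant-2/j-2\tau .$$
Moreover, $p/\|p\|\in M\cap\B(v,3/j)$. So $\mu$ has the desired properties.

Suppose, on the contrary, that $(v'+w/j)/j\in S_w$ for all $v'\in N$ and $w\in B_K$. We will deduce that $v\notin E$. Put $\theta:=j^{-2}$. For each pair $v',w$ there is $(u,\tau)\in\conv\Delta_j$ with
$$u=v'/j+(\theta+2\tau)w .$$
Let $b:=\theta/(\theta+2\tau)\in[\theta/3,1]$. Then $bu=(b/j)v'+\theta w$ and $b\tau\leqslant\theta/2$. Also $(bu,b\tau)\in\conv\Delta_j\subset\Delta_{j'}$, where $j'$ is given by Lemma~\ref{Conv}. The number $\nu:=1-b/j$ lies in $[1/2,\alpha]$, where $\alpha:=1-\theta/(3j)<1$. Therefore, locally and uniformly in $v'$ and $w$,
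\begin{align*}
y+s(v'+\theta w)&\in F[x,j's^{1/r}]+s\big(\nu v'+\tfrac\theta2B_K\big)\\
&\subset F[x,j's^{1/r}]+s\nu\,(v'+\theta B_K).
\end{align*}
It follows that $\Omega:=\{t\omega : 0\leqslant t\leqslant1,\ \omega\in N+\theta B_K\}$ satisfies the hypothesis of Lemma~\ref{Iter}. Since $N\subset\Omega$, the mapping $F$ is open at rate $r$ with respect to $L$ and $N$. This contradicts $v\in E$, so $\mu$ exists.

Now choose a sequence $(v_j)_{j\geqslant2}$ in $E$ having every point of $E$ as a cluster point. Let $\lambda_j$ be the functional associated with $v_j$ and $j$. Each point of $M\times(0,1]$ lies in $\Delta_j$ for all large $j$, so \eqref{sep} shows that $\lambda$ is admissible. Clearly $E\subset E(\lambda)$.

Finally, let $v\in M\setminus E$. There is a neighborhood $N$ of $v$ in $M$ with $N\times\{0\}\subset\Delta_j$ for all large $j$. For these $j$ we have $\lambda_j\geqslant-2/j$ on $N$. Choose $\eta\in(0,1/2)$ so small that $v'+\eta w\in\cone N$ for all $v'\in M\cap\B(v,\eta)$ and $w\in M$. If $j$ is large and $v'\in T_j\cap\B(v,\eta)$, then
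$$-4/j\leqslant\lambda_j(v'+\eta w_j)<-\eta .$$
This is possible for only finitely many $j$. Hence $v\notin E(\lambda)$.
\end{proof}

\begin{corollary}\label{Cor}
Under the assumptions of Theorem~\ref{Thm2}, a direction $v\in M$ is exceptional for some closed mapping satisfying $(V_r)$ if and only if the cone $K+\R v$ is not polyhedral. In particular, $(V_r)$ implies $E_r(F)\subset M\cap\partial K$.
\end{corollary}

\begin{proof}
Suppose that $K+\R v=\pos(M\cup\{-v\})$ is not polyhedral, and apply Lemma~\ref{Caps}(ii) to $M\cup\{-v\}$. For large $k$ we have $\lambda_k(v)=0$, and so $\lambda_k$ is negative somewhere on $M$. After discarding finitely many terms and normalizing, $\lambda$ is admissible. Since $\lambda_k(v+w_k/k)<0$, we get $v\in E(\lambda)$.

Suppose that $K+\R v=\pos(K-v)$ is polyhedral. It is then generated by finitely many vectors $g_i-v$ with $g_i\in K$. The polytope $\conv\{v,g_1,\ldots,g_p\}$ is therefore a neighborhood of $v$ in $K$. Assume that $v\in E(\lambda)$ for an admissible $\lambda$. For a small $\eta>0$ and infinitely many $k$, the polytope contains a point $v_k+\eta w_k$ with $v_k\in T_k$. So one of its vertices satisfies $\lambda_k<-\eta$ for infinitely many $k$, which contradicts admissibility.

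Both assertions now follow from Theorem~\ref{Thm2}, since $K+\R v$ is a subspace when $v\in\ri K$.
\end{proof}

\subsection{Cones with small exceptional sets}

For $u\in K$, let $G(u)$ be the smallest face of $K$ containing $u$, so that $u\in\ri G(u)$. Let $H(u)$ be its linear span.

\begin{theorem}\label{Thm3}
Let $L$ and $M$ be nonempty closed sets such that $\cone L$ and $K:=\cone M$ are convex, and let $r\geqslant1$.
\begin{enumerate}[{\rm (i)}]
\item Assume that $\dim G(u)$ is locally constant on a dense relatively open subset of $\partial K$. This holds if $K$ is semialgebraic, strictly convex or of dimension at most three. Then, for every closed $F$ satisfying $(V_r)$, the set $E_r(F)$ is nowhere dense in $M\cap\partial K$.
\item If $K$ is strictly convex, then the sets $E_r(F)$, with $F$ closed and satisfying $(V_r)$, are exactly the closed nowhere dense subsets of $M\cap\partial K$.
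\end{enumerate}
\end{theorem}

\begin{proof}
(i) We first check the three cases. The strictly convex case is clear. If $K$ is semialgebraic, then so is the function $u\mapsto\dim G(u)$. Indeed, $\dim G(u)\geqslant i$ means that $u\pm h_1,\ldots,u\pm h_i\in K$ for some linearly independent $h_1,\ldots,h_i$. Its finitely many level sets in $\partial K$ are semialgebraic, so their boundaries in $\partial K$ are nowhere dense. A nonpolyhedral cone of dimension at most three is pointed and three-dimensional. For such a cone the set $\{u\in\partial K : \dim G(u)=2\}$ is open in $\partial K$, and $\dim G(u)=1$ at all other nonzero points of $\partial K$. So the assumption holds in this case too.

Suppose that the conclusion fails. By Theorem~\ref{Thm2}, there are an admissible sequence $\lambda$ and a nonempty relatively open set $W\subset\partial K\setminus\{0\}$ with $W\subset\cone E(\lambda)$. We may assume that $\dim G(u)$ is a constant $d$ on $W$.

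Let $W_i$ be the set of $u\in W$ for which some $d$-dimensional subspace $H\ni u$ satisfies $H\cap\cB(u,1/i)\subset K$. Such a disk lies in $G(u)$, so necessarily $H=H(u)$. By compactness of the Grassmannian, $W_i$ is closed in $W$ and $H(\cdot)$ is continuous on $W_i$. The sets $W_i$ cover $W$. By Baire's theorem we may shrink $W$ and find $\rho>0$ such that $H(\cdot)$ is continuous on $W$ and
$$\Sigma(u):=H(u)\cap\cB(u,\rho)\subset\ri G(u)\quad\text{for all } u\in W .$$
Choose a nonempty relatively open set $W'\subset W$ and $\eta\in(0,\rho)$ such that $W$ contains all points of $\partial K$ within distance $2\eta$ of $W'$. The closed convex sets
$$K_j:=\{u\in K : \lambda_k(u)\geqslant-\eta/2\text{ for all } k\geqslant j\}$$
increase and cover $K$. A compact subset of the relative interior of a face lies in a polytope contained in that face, and hence in some $K_j$. Consequently, the decreasing relatively open sets
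$$O_j:=\{u\in W' : \Sigma(u)\not\subset K_j\}$$
have empty intersection. We will contradict Baire's theorem by showing that they are dense in $W'$.

Fix $e\in\ri K$, an index $j$ with $e\in K_j$, and $v\in W'$. Along a subsequence there are $v_k\in K$ with $\lambda_k(v_k)<0$, $v_k\to v$ and $w_k\to w\in M$. Put
$$z_k:=v_k+\eta w_k\ \longrightarrow\ z:=v+\eta w .$$
Then $\lambda_k(z_k)<-\eta$, so $z_k\notin K_i$ whenever $k\geqslant i$. Every point of $\ri K$ has a neighborhood in $K$ contained in some $K_i$. Therefore $z\in\partial K$, and so $z\in W$. Since $G(v)\subset G(z)$ and both faces have dimension $d$, we get $H(v)=H(z)$.

The gauge of $K-e$ is continuous on the span of $K$ and equals $1$ at $z-e$. Hence, for large $k$, the ray from $e$ through $z_k$ leaves $K$ at a point $z_k'\in W$, and $z_k'\to z$. As $z_k\in[e,z_k']$ and $K_j$ is convex, we have $z_k'\notin K_j$ for large $k$.

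Let $u_k$ be the orthogonal projection of $v$ onto $H(z_k')$. Since $H(z_k')\to H(v)$, we have $u_k\to v$ and $\|u_k-z_k'\|\to\eta<\rho$. For large $k$ it follows that $u_k\in\Sigma(z_k')$. Hence $u_k\in W'$, $H(u_k)=H(z_k')$ and $z_k'\in\Sigma(u_k)$. Thus $u_k\in O_j$, as required.

\medskip
(ii) One inclusion follows from (i), and the empty set is obtained from $F\equiv\R^m$. Let $E$ be a nonempty closed nowhere dense subset of $M\cap\partial K$. For each $i$, choose a finite subset of $(M\cap\partial K)\setminus E$ at Hausdorff distance less than $1/i$ from $E$. Enumerate the union of these sets as $v_1,v_2,\ldots$, without repetition. Its set of accumulation points is $E$, and each $v_k$ spans an extreme ray. After normalization, Lemma~\ref{Caps}(i) gives an admissible sequence with $E(\lambda)=E$. It remains to apply Lemma~\ref{Half}.
\end{proof}

\subsection{Cones with large exceptional sets}

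The assumption on faces in Theorem~\ref{Thm3}(i) cannot be dropped, and the bound on the dimension is sharp.

\begin{theorem}\label{Thm4}
There is a pointed closed convex cone $K\subset\R^4$ with nonempty interior which has the following property. For $M:=K\cap\mathbb S^3$ and any $n$ and $L$, there is a closed mapping $F$ such that, for all $r\geqslant1$, we have $F^{(r)}_{L,M}(0,0)=K$ while $E_r(F)$ contains a nonempty relatively open subset of $M\cap\partial K$.
\end{theorem}

The cone is built from a supremum of affine solutions of $f_t+f_\xi^2/2=0$, as in Hopf's formula \cite{H}, with a dense set of shocks. The caps are thin neighborhoods of these shocks. No facts about the equation are needed.

\begin{proof}
Let $a_k=(\xi_k,t_k)$, $k\geqslant1$, be a dense sequence in $[0,1]^2$. Put $\gamma_1:=1/16$ and $\gamma_{k+1}:=\gamma_k^4$. We define affine functions $\ell_k(\xi,t)$ with gradients $(p_k,-p_k^2/2)$, starting from $p_0:=0$ and $\ell_0:=0$. Given $\ell_0,\ldots,\ell_{k-1}$, choose $i=i(k)<k$ with $\ell_i(a_k)=\max_{j<k}\ell_j(a_k)$, and set
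\begin{gather*}
p_k:=p_i+\gamma_k,\qquad \sigma_k:=p_i+\gamma_k/2,\qquad n_k(\xi,t):=\xi-\xi_k-\sigma_k(t-t_k),\\
\ell_k:=\ell_i+\gamma_kn_k,\qquad \bar\ell_k:=(\ell_i+\ell_k)/2 .
\end{gather*}
Then $\ell_k$ has the stated gradient. By induction, $p_0,\ldots,p_k$ lie in $[0,1]$ and are at least $\gamma_k$ apart.

The function $n_k$ vanishes at the points $a_k(s):=a_k+s(\sigma_k,1)$. For $j<k$, the derivative of $\ell_i-\ell_j$ in the direction $(\sigma_k,1)$ equals $(p_i-p_j)(p_i-p_j+\gamma_k)/2$. Since either $j=i$ or $|p_i-p_j|\geqslant2\gamma_k$, we obtain
\begin{equation}\label{wall}
\ell_{i(k)}(a_k(s))\geqslant\ell_j(a_k(s))+\tfrac s4\,(p_{i(k)}-p_j)^2\qquad(j<k,\ s\geqslant0).
\end{equation}

Let $f:=\sup_k\ell_k$ and $\Pi:=[0,2]^2$. On $\Pi$ we have $|n_k|\leqslant4$, whence
\begin{equation}\label{tail}
0\leqslant f\leqslant1\quad\text{and}\quad f\leqslant\max_{j\leqslant k}\ell_j+8\gamma_k^4\quad(k\geqslant1).
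\end{equation}
The function $f$ is convex and $2$-Lipschitz on $\R^2$. Define
$$D:=\{(\xi,t,z) : (\xi,t)\in\Pi,\ f(\xi,t)\leqslant z\leqslant2\},\qquad K:=\cone(D\times\{1\}).$$
We identify affine functions on $\R^3$ with linear functionals on $\R^4$, and put
$$\lambda_k(\xi,t,z):=\gamma_k^{-3}\big(z-\bar\ell_k(\xi,t)\big)-(t-t_k)-9\gamma_k .$$
For $s\in[0,1]$ we have $a_k(s)\in\Pi$, and $\max_{j\leqslant k}\ell_j=\bar\ell_k$ at this point by \eqref{wall}. So \eqref{tail} gives
$$\lambda_k\big(a_k(s),f(a_k(s))\big)<-s .$$
Taking $s=1$, we see that $\sup_k\min_M\lambda_k<0$. Taking $s=0$, we see that the upper limit of the caps contains the directions of all vectors $(a,f(a),1)$ with $a\in[0,1]^2$. Those with $a\in(0,1)^2$ form a relatively open subset of $M\cap\partial K$. By Lemma~\ref{Half}, it only remains to prove that $\liminf_k\lambda_k\geqslant0$ on $D$.

Suppose that $(\xi,t,z)\in D$, $\epsilon>0$ and $\lambda_k(\xi,t,z)\leqslant-2\epsilon$ for all $k$ in an infinite set $I$. Write $a:=(\xi,t)$. Since $z\geqslant f(a)\geqslant\bar\ell_k(a)+\gamma_k|n_k(a)|/2$, every large $k\in I$ satisfies
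\begin{equation}\label{core}
t-t_k\geqslant\epsilon,\qquad f(a)-\bar\ell_k(a)\leqslant3\gamma_k^3,\qquad |n_k(a)|\leqslant6\gamma_k^2 .
\end{equation}
Take two such indices $l<k$, and put $b_k:=a_k(t-t_k)$. Then $\|a-b_k\|=|n_k(a)|\leqslant6\gamma_k^2$. Averaging \eqref{wall} over $j=l$ and $j=i(l)$, and using $p_l-p_{i(l)}=\gamma_l$, we get
$$f(b_k)-\bar\ell_l(b_k)\geqslant\frac\epsilon8\Big((p_{i(k)}-p_l)^2+(p_{i(k)}-p_{i(l)})^2\Big)\geqslant\frac{\epsilon\gamma_l^2}{16}.$$
Letting $k\to\infty$ in $I$ and applying \eqref{core} to $l$, we find $\epsilon\gamma_l^2/16\leqslant3\gamma_l^3$. This is impossible for large $l$.
\end{proof}

Our last example shows that Theorem~\ref{Thm3}(i) gives no control on the extreme rays, even for a semialgebraic cone. It uses thin tubes which reach a dense set and then avoid one another, in the spirit of Larman's example \cite{La}.

\begin{example}\label{Ex2}
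Let $p\geqslant1$ and $d\geqslant2p+2$. Let $K$ be the cone of positive semidefinite $d\times d$ matrices, with the trace inner product, and let $M$ be its set of unit vectors. For any $n$ and $L$ there is a closed $F$ such that, for all $r\geqslant1$, we have $F^{(r)}_{L,M}(0,0)=K$ and every matrix in $M$ of rank at most $p$ is exceptional.

To see this, let $(A_k)$ be a dense sequence of $p$-dimensional subspaces of $\R^d$. Choose decreasing numbers $\rho_l>0$ such that, on the sphere $\mathbb S^{d-p-1}$, a band $\{b : |\langle e,b\rangle|<4l\rho_l\}$ with $\|e\|=1$ has normalized measure at most $2^{-l}$. We construct unit vectors $b_k\perp A_k$ by induction, and put $V_k:=A_k+\R b_k$. For $l<k$ we have $\dim(A_k+V_l)<d$, so there is a unit vector $e_{kl}\perp A_k+V_l$. Since $\sum_{l<k}2^{-l}<1$, we can choose $b_k$ with
\begin{equation}\label{band}
|\langle e_{kl},b_k\rangle|\geqslant4l\rho_l\quad\text{for all } l<k .
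\end{equation}
Define the functional $\lambda_k$ by
$$\lambda_k(uu^T):=\rho_k^{-2}\dist(u,V_k)^2-\langle b_k,u\rangle^2-\|u\|^2/k .$$
Then $\min_M\lambda_k\leqslant-1$, and $\lambda_k$ is negative at every nonzero matrix of $K$ with range in $A_k$. Hence the upper limit of the caps contains all matrices in $M$ of rank at most $p$.

Suppose that $\|u\|=1$, $\epsilon>0$ and $\lambda_k(uu^T)\leqslant-2\epsilon^2$ for infinitely many $k$. For large such $k$ we have $\dist(u,V_k)<2\rho_k$ and $|\langle b_k,u\rangle|\geqslant\epsilon$. Take two such indices $k>l\geqslant1/\epsilon$. Since $e_{kl}\perp A_k+V_l$,
$$|\langle b_k,u\rangle|\,|\langle e_{kl},b_k\rangle|\leqslant|\langle e_{kl},u\rangle|+\dist(u,V_k)<4\rho_l ,$$
which contradicts \eqref{band}. So $\liminf_k\lambda_k\geqslant0$ on the rank one matrices of $K$, and hence on all of $K$. Lemma~\ref{Half} now gives $F$.
\end{example}

\end{document}
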